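# A Short Proof of the Achievable Rates for Quantum Symmetric PIR with Secure Storage and Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit symmetric private information retrieval (SPIR) from $N$ databases with $X$-secure storage, $T$ colluding databases and a passive eavesdropper on $E$ links, where $X+\max(T,E)<N$. Aytekin, Nomeir, Vithana and Ulukus showed that the rate $R=1-\frac{X+\max(T,E)}{N}$ is achievable classically, and that $\min\{1,2R\}$ is achievable when the databases share entanglement and send quantum answers. We give a short, self-contained proof of both results. Additive sharing turns the desired message into a sum of terms, each known to $N-X-\max(T,E)$ databases. These databases write part of the term into the high coefficients of a shared polynomial, and the rest into a phase on its low coefficients. The only algebra needed is polynomial interpolation and one character sum. The scheme has large storage and queries, which the rate does not count. A closing remark gives a compact variant over sufficiently large fields.

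## I. Introduction

Private information retrieval (PIR) [1] lets a user download one of $K$ messages from $N$ databases while hiding which one. Symmetric PIR (SPIR) also hides the other messages from the user, and its capacity is shown in [2] to be $1-\frac1N$. In [3], the capacity with $T$ colluding databases and $E$ eavesdropped links is found to be $1-\frac{\max(T,E)}{N}$. In [4], cross subspace alignment (CSA) is introduced to achieve the rate $1-\frac{X+T}{N}$ when the messages must also be hidden from any $X$ databases.

In quantum PIR, the databases share entanglement and answer with quantum systems. The capacity with $T$ colluding databases is shown in [5] to be $\min\{1,2(1-\frac TN)\}$. In [6], the stabilizer formalism behind this result is packaged as the $N$-sum box and combined with CSA to handle secure storage. Aytekin, Nomeir, Vithana and Ulukus [7] treat secure storage, collusion, eavesdroppers and symmetric privacy together. Their proof uses two CSA instances, the invertibility of Cauchy–Vandermonde matrices, a pair of dual quantum CSA matrices, and the feasibility theorem of [6] for the resulting $N$-sum box. The extension to Byzantine databases in [8] uses the same tools. In [9], which does not impose symmetric privacy or security against eavesdroppers, the box is replaced by syndrome measurement of a CSS code. CSA and dual generalized Reed–Solomon codes are still needed there.

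In this paper, we prove the two rate theorems of [7] without CSA, dual codes, the stabilizer formalism or the $N$-sum box. Put $D=X+\max(T,E)$ and $L=N-D$. We write the desired message as a sum of terms, each known to $L$ databases. Suppose that each database holds one value of a polynomial of degree less than $N$. By interpolation, any $L$ databases can shift its top $L$ coefficients at will, which gives the classical rate. If its bottom $J$ coefficients are in superposition, the same databases can also put any linear phase on them, provided that $J\le L$. The two groups of coefficients are disjoint when $J\le D$. Hence $N$ qudits carry $L+\min(L,D)=\min(2L,N)$ symbols, which gives the quantum rate in both regimes at once.

The ingredients have earlier sources.

- Replicated sharing is from [10]. Our classical scheme is essentially the homomorphic secret sharing construction of Fosli, Ishai, Kolobov and Wootters [11], applied to a product of two secrets.
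- Yao and Jafar [12] showed that data streams, each replicated at $L$ of $N$ entangled servers, can be summed at rate $\min\{1,2L/N\}$. Their proof uses the $N$-sum box, dual codes and network coding. Section V-B is a direct and private scheme for this sum.
- Superpositions of polynomial evaluations come from [13], [14]. They are used for classical secrets in [15], and [16] encodes a secret by acting on only some of the shares. For $J=1$, our quantum calculation is the familiar one for the GHZ state; see, e.g., [17, Lemma 1].
- The use of a mask supplied by the user against the eavesdropper is taken from [7].

Our contribution is the reduction of the problem in [7] to such a sum, together with the elementary treatment of that sum. None of the results above is assumed in the proof.

## II. Preliminaries

We write $H$ and $I$ for entropy and mutual information in $q$-ary units, both classical and quantum [18]. A classical variable is treated as a diagonal state. For a classical variable $Z$ and a system $B$, we have $I(Z;B)=0$ if the state of $B$ is the same for all values of $Z$. We have $H(Z|B)=0$ if some measurement of $B$ returns $Z$ with certainty.

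**Definition 1 (Pauli operators).** Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. A qudit has the orthonormal basis $\{|z\rangle: z\in\mathbb F_q\}$, on which

$$\mathsf X(a)|z\rangle=|z+a\rangle,\qquad \mathsf Z(b)|z\rangle=\chi(bz)|z\rangle .$$

Recall that $\sum_{g\in\mathbb F_q^J}\chi(w\cdot g)=0$ for every nonzero $w\in\mathbb F_q^J$.

**Definition 2 (Polynomial basis).** Let $\mathcal P_d$ be the space of polynomials in $x$ over $\mathbb F_q$ of degree less than $d$, with $\mathcal P_0=\{0\}$. We identify $\mathcal P_d$ with $\mathbb F_q^d$ through the coefficients. For $q\ge N$, fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$ and put

$$|F\rangle=|F(\alpha_1)\rangle\otimes\cdots\otimes|F(\alpha_N)\rangle,\qquad F\in\mathcal P_N .$$

By interpolation, these vectors form the standard basis of $N$ qudits.

**Definition 3 (Replicated sharing).** To share a vector $z$ with threshold $d$, where $0\le d<N$, choose pieces $z^{\mathcal I}$ indexed by the $d$-element subsets $\mathcal I\subset[1:N]$, uniformly at random subject to $\sum_{\mathcal I}z^{\mathcal I}=z$. The share of database $n$ consists of the pieces with $n\notin\mathcal I$.

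The $N$ shares together determine $z$. A set of at most $d$ databases lies inside some $\mathcal I$, and so misses $z^{\mathcal I}$. The other pieces are independent and uniform whatever $z$ is. Thus the distribution of any $d$ shares does not depend on $z$. We call this the *hiding property*.

## III. Problem Formulation

We use the model of [7], in which all parties follow the protocol. The messages $W_1,\dots,W_K\in\mathbb F_q^\ell$ are independent and uniform, and form the columns of a matrix $W$. Database $n$ stores $S_n$. The user draws an index $\theta$ uniformly and independently of the messages, and sends database $n$ a classical query $Q_n$ and a classical masking variable $\Lambda_n$.

The databases share an entangled state and common randomness unknown to the user and the eavesdropper. Database $n$ acts on its own subsystem, using $S_n$, $Q_n$, $\Lambda_n$ and the common randomness, and returns this subsystem as its answer $A_n$. We write $Q,\Lambda,A$ for the full $N$-tuples, and $W_{\theta^C}$ for the undesired messages.

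For all sets of databases with $|\mathcal X|\le X$, $|\mathcal T|\le T$ and $|\mathcal E_1|,|\mathcal E_2|,|\mathcal E_3|\le E$, a scheme must satisfy

$$I(W;S_{\mathcal X})=0\quad\text{(secure storage)},\tag{1}$$

$$I(W;Q,\Lambda)=0\quad\text{(independent queries)},\tag{2}$$

$$I(\theta;Q_{\mathcal T},\Lambda_{\mathcal T})=0\quad\text{(user privacy)},\tag{3}$$

$$H(W_\theta\mid A,Q,\Lambda)=0\quad\text{(decodability)},\tag{4}$$

$$I(W_{\theta^C};A\mid Q,\Lambda,\theta)=0\quad\text{(symmetric privacy)},\tag{5}$$

and, against the eavesdropper,

$$I(\theta;Q_{\mathcal E_1},\Lambda_{\mathcal E_2},A_{\mathcal E_3})=0,\qquad I(W;A_{\mathcal E_3}\mid Q_{\mathcal E_1},\Lambda_{\mathcal E_2})=0.\tag{6}$$

This is the quantum problem, XSETQSPIR. Its rate is the number of message symbols per downloaded qudit, $R_Q=\ell/\log_q\dim A$.

In the classical problem, XSETSPIR, the pair $(Q_n,\Lambda_n)$ is regarded as a single query. The answer $A_n$ is a deterministic function of this query, $S_n$ and the common randomness. The constraints are (1)–(6) with $\mathcal E_1=\mathcal E_2$, and the rate is $R=\ell/H(A)$.

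## IV. Main Results

Throughout, let

$$M=\max(T,E),\qquad D=X+M,\qquad L=N-D.$$

If $D\ge N$, the rates below are not positive and there is nothing to prove.

**Theorem 1** ([7, Theorem 1]). *Let $X+\max(T,E)<N$. For every $K$ and every prime power $q$, there is an XSETSPIR scheme of rate*

$$R=1-\frac{X+\max(T,E)}{N}.$$

*If $q\ge N$, message length $L$ suffices.*

**Theorem 2** ([7, Theorem 2]). *Let $X+\max(T,E)<N$. For every $K$ and every prime power $q$, there is an XSETQSPIR scheme of rate*

$$R_Q=\min\left\{1,\;2\left(1-\frac{X+\max(T,E)}{N}\right)\right\}.$$

*If $q\ge N$, one qudit per database suffices.*

**Remark 1.** The CSA construction in [7] needs $N+L$ distinct field elements, whereas ours needs $N$. The statements in [7] also name CSA as the means of achieving the rates. Remark 3 shows that our argument covers CSA storage and queries as well.

**Remark 2.** The authors of [7] also consider an eavesdropper who obtains decoded channel outputs "over the air". Our schemes are secure in this sense too, since we prove (6) with all $N$ answers in place of $A_{\mathcal E_3}$.

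## V. Achievable Scheme

We may assume that $q\ge N$. Otherwise, choose $m$ with $q^m\ge N$ and work over $\mathbb F_{q^m}$, grouping symbols and qudits in blocks of $m$. This changes neither rate.

Both schemes use the same form of storage and queries. The user draws a uniform mask $\lambda\in\mathbb F_q^\ell$, and $e_\theta\in\mathbb F_q^K$ denotes the $\theta$th unit vector. Apply Definition 3 three times, with independent randomness:

- $S_n$ is the $n$th share of $W$, with threshold $X$;
- $Q_n$ is the $n$th share of $e_\theta$, with threshold $M$;
- $\Lambda_n$ is the $n$th share of $\lambda$, with threshold $M$.

The databases will deliver the masked message

$$Y=W_\theta+\lambda=\sum_{|\mathcal I|=X}\;\sum_{|\mathcal K|=M}W^{\mathcal I}e_\theta^{\mathcal K}+\sum_{|\mathcal K|=M}\lambda^{\mathcal K}.$$

The term $W^{\mathcal I}e_\theta^{\mathcal K}$ is known to every database outside $\mathcal I\cup\mathcal K$, and $\lambda^{\mathcal K}$ is known to every database outside $\mathcal K$. In each case at most $D$ databases are excluded. Numbering the terms, we obtain fixed sets $\mathcal B_i$ of exactly $L$ databases such that

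$$Y=\sum_i c_i,\qquad\text{every database in }\mathcal B_i\text{ knows }c_i.\tag{7}$$

It is enough for the answers to reveal $Y$ and nothing else.

**Lemma 1.** *Let $\rho_y$, $y\in\mathbb F_q^\ell$, be fixed states with pairwise orthogonal supports. Suppose that, conditioned on all the shares, the answers are in the state $\rho_Y$. Then (1)–(6) hold.*

*Proof.* Constraints (1) and (3) follow from the hiding property, and (2) holds by construction.

For (4), the user measures $A$ to find $Y$ and subtracts $\lambda$, which is determined by $\Lambda$.

For (5), fix $(Q,\Lambda,\theta)$. The messages remain independent, and the state $\rho_{W_\theta+\lambda}$ depends on them only through $W_\theta$.

For (6), fix $(\theta,W)$. By the hiding property, $Q_{\mathcal E_1}$, $\Lambda_{\mathcal E_2}$ and $\lambda$ are independent, with distributions that do not depend on $(\theta,W)$. Hence $Y=W_\theta+\lambda$ is uniform and independent of $(Q_{\mathcal E_1},\Lambda_{\mathcal E_2})$. The joint state of $(Q_{\mathcal E_1},\Lambda_{\mathcal E_2},A)$ is therefore the same for all $(\theta,W)$, that is,

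$$I(\theta,W;Q_{\mathcal E_1},\Lambda_{\mathcal E_2},A)=0.$$

Both parts of (6) follow by discarding systems and applying the chain rule. ∎

### A. The Classical Setting: XSETSPIR

Take $\ell=L$, and regard $Y$ and the $c_i$ as elements of $\mathcal P_L$. By interpolation, there is a unique $h_i\in\mathcal P_D$ such that $x^Dc_i+h_i$ vanishes at the $D$ points $\alpha_n$ with $n\notin\mathcal B_i$. Let the common randomness be a uniform polynomial $r\in\mathcal P_D$, and put

$$F=r+\sum_i\left(x^Dc_i+h_i\right)=x^DY+r',\qquad r'=r+\sum_ih_i .\tag{8}$$

Database $n$ answers with $A_n=F(\alpha_n)$. It can compute this value term by term. If $n\in\mathcal B_i$, it knows $c_i$ and hence $h_i$. If $n\notin\mathcal B_i$, the $i$th term vanishes at $\alpha_n$.

Conditioned on all the shares, $r'$ is uniform on $\mathcal P_D$. So the answers are the $N$ values of a uniform element of the coset $x^DY+\mathcal P_D\subset\mathcal P_N$. Different values of $Y$ give disjoint cosets, so Lemma 1 applies. Since $Y$ is uniform, $F$ is uniform on $\mathcal P_N$. Thus $H(A)=N$ and $R=L/N$, which proves Theorem 1. ∎

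### B. The Quantum Setting: XSETQSPIR

Take $J=\min(L,D)$ and $\ell=L+J$. Split the vectors in (7) into their first $L$ and last $J$ coordinates, as $c_i=(u_i,v_i)$ and $Y=(u,v)$. The databases share $r$ as before, together with the $N$-qudit state

$$q^{-J/2}\sum_{g\in\mathcal P_J}|g\rangle .\tag{9}$$

*Shifts.* Apply (8) to the $u_i$. Database $n$ obtains $F(\alpha_n)$, where $F$ is uniform on $x^Du+\mathcal P_D$ conditioned on all the shares.

*Phases.* Since $J\le L$, Lagrange interpolation expresses the coefficients of any $g\in\mathcal P_J$ as fixed linear combinations of the values $g(\alpha_n)$, $n\in\mathcal B_i$. Therefore

$$v_i\cdot g=\sum_{n\in\mathcal B_i}b_{i,n}\,g(\alpha_n)\qquad\text{for all }g\in\mathcal P_J,$$

where each $b_{i,n}$ is a fixed linear function of $v_i$. Database $n$ can compute $b_n=\sum_{i:\,n\in\mathcal B_i}b_{i,n}$. Summing over $i$ gives

$$\sum_{n=1}^N b_n\,g(\alpha_n)=v\cdot g\qquad\text{for all }g\in\mathcal P_J.\tag{10}$$

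*Answers.* Database $n$ applies $\mathsf X(F(\alpha_n))\mathsf Z(b_n)$ to its qudit and sends the qudit to the user. By (10), this turns (9) into

$$|F,v\rangle:=q^{-J/2}\sum_{g\in\mathcal P_J}\chi(v\cdot g)\,|F+g\rangle .\tag{11}$$

Conditioned on all the shares, the answers are thus in the state

$$\rho_{(u,v)}=q^{-D}\sum_{F\in x^Du+\mathcal P_D}|F,v\rangle\langle F,v| ,$$

which depends only on $Y=(u,v)$.

*Orthogonality.* Let $F\in x^Du+\mathcal P_D$ and $F'\in x^Du'+\mathcal P_D$, and suppose that $\langle F,v|F',v'\rangle\ne0$. The two sums (11) then have a basis vector in common, so $h=F'-F$ lies in $\mathcal P_J$. Since $J\le D$, this forces $u=u'$. Moreover,

$$\langle F,v|F',v'\rangle=\chi(-v\cdot h)\,q^{-J}\sum_{g\in\mathcal P_J}\chi\big((v'-v)\cdot g\big),$$

which forces $v=v'$.

The states $\rho_{(u,v)}$ therefore have pairwise orthogonal supports, and Lemma 1 applies. The user downloads $N$ qudits, so

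$$R_Q=\frac{L+\min(L,D)}{N}=\min\left\{\frac{2L}{N},\,1\right\}.$$

This proves Theorem 2. ∎

**Remark 3 (Compact storage and queries).** Replicated sharing multiplies the storage by $\binom{N-1}{X}$, and each query has $\binom{N-1}{M}$ pieces. Neither theorem restricts these sizes, so this remark is not needed for the proofs. When $q\ge N+L$, however, the same states also work with the Shamir shares [19] used by CSA in [4], [7].

Choose distinct $f_1,\dots,f_L$ outside $\{\alpha_1,\dots,\alpha_N\}$, and set $f_{L+j}=f_j$ for $1\le j\le J$. For each $j\le L+J$, take independent uniform polynomials of degrees at most $X$, $M$ and $M$, subject to their values at $f_j$ being the $j$th row of $W$, the vector $e_\theta$ and the symbol $\lambda_j$, respectively. Give database $n$ their values at $\alpha_n$, so that it stores only $K\ell$ symbols. These shares have the hiding property, and all $N$ of them determine the secret. The proof of Lemma 1 uses nothing else about the sharing.

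By multiplying its first two shares and adding the third, database $n$ obtains $P_j(\alpha_n)$, where $\deg P_j\le D$ and $P_j(f_j)=Y_j$. Let $\delta_1,\dots,\delta_N\in\mathcal P_N$ be the Lagrange basis at $\alpha_1,\dots,\alpha_N$. Define $F\in\mathcal P_N$ and $b_n$ by

$$F(\alpha_n)=r(\alpha_n)+\sum_{j\le L}\frac{P_j(\alpha_n)}{\alpha_n-f_j},\qquad b_n=\sum_{j>L}\delta_n(f_j)P_j(\alpha_n).$$

Since $(P_j-Y_j)/(x-f_j)\in\mathcal P_D$, the polynomial $F$ is conditionally uniform on $x^Du+\mathcal P_D$, where $u$ is a fixed linear function of $Y_1,\dots,Y_L$. Since $P_jg\in\mathcal P_N$ for $g\in\mathcal P_J$, interpolation gives (10) with $v$ defined by $v\cdot g=\sum_{j>L}Y_j\,g(f_j)$.

It remains to check that the linear map $Y\mapsto(u,v)$ is injective. If $u=0$, then $\sum_{j\le L}Y_j/(x-f_j)$ agrees with an element of $\mathcal P_D$ at $N$ points. Their difference has a numerator of degree less than $N$, so it is zero, and hence $Y_j=0$ for $j\le L$. If $v=0$, then $Y_j=0$ for $j>L$, because $g$ can take arbitrary values at $f_1,\dots,f_J$. So Lemma 1 applies again. Taking $J=0$ gives the classical CSA scheme with an added mask.

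## VI. Conclusions

We gave a self-contained proof of the classical and quantum rates of [7] for $X+\max(T,E)<N$. Replicated sharing reduces retrieval to a sum in which each term is known to $L$ databases. One interpolation places $L$ symbols of this sum in the top coefficients of a polynomial, and a second places $\min(L,N-L)$ further symbols in a phase. The answers depend only on the masked message, so a single lemma verifies all the constraints in both settings.
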